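\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill $\Box$\vskip 0.2cm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bb}{\mathbf{b}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Conformal Drifts and the Rank Condition for Linear Systems on Nilpotent Lie Groups}
\author{Claude}
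\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear systems with unbounded inputs on connected nilpotent Lie groups. The drift of such a system induces an endomorphism $A$ of the abelianized Lie algebra.

We prove that the rank condition implies controllability for all the systems that induce a given $A$, whatever the nilpotent group and the controlled fields, if and only if $A$ is conformal, that is, diagonalizable over $\C$ with all its eigenvalues on one vertical line.

If a one-input Kalman pair is not conformal, then for its canonical lift to a free nilpotent group of large enough step no nonzero input brings the identity back to itself, in any time. The step that is needed is unbounded, already for $3\times 3$ matrices.
\end{abstract}

\section{Introduction}

Let $G$ be a connected Lie group. We consider the linear systems
$$
(\Sigma)\qquad \dot g=\X(g)+\sum_{j=1}^m u_jB_j(g),\qquad u\in\R^m,
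$$
in which the flow of $\X$ consists of automorphisms and the fields $B_j$ are right-invariant. When $G$ is nilpotent, $(\Sigma)$ induces a classical linear system $\dot x=Ax+\sum u_jb_j$ on $\g/[\g,\g]$, and the rank condition of $(\Sigma)$ is Kalman's condition for that system. One would like to know when this condition is sufficient for controllability, as it is on $\R^n$.

Dath and Jouan answered this question on the Heisenberg group $\Hh^1$ in \cite{DJ14}: a one-input system that satisfies the rank condition, with $\operatorname{tr}A\neq0$, is controllable exactly when the eigenvalues of $A$ are not real. In \cite{DJ15} they turned to the groups $\Hh^n$. They described an obstruction given by a semidefinite quadratic form, and observed that the eigenvalue condition is no longer necessary there, at least with several inputs. For bounded inputs the situation is different, since controllability on a nilpotent group then forces a purely imaginary spectrum (Da Silva \cite{DS}).

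We determine here the matrices $A$ for which Kalman's condition is sufficient on all nilpotent groups. Our main result is Theorem \ref{main}: \textit{the rank condition implies controllability for every linear system on a connected nilpotent group that induces $A$ if and only if $A$ is diagonalizable over $\C$ and its eigenvalues have the same real part.} For a one-input Kalman pair in dimension two this is the condition found in \cite{DJ14}.

The sufficiency is a variant of the recurrence argument of Lobry \cite{Lobry} and Bonnard \cite{Bonnard}. Most of the paper is devoted to the converse. Take for instance one input and the eigenvalues $a$, $i$, $-i$, where $a\neq0$ is real and small. The system is controllable on all the groups whose step is less than a bound that tends to infinity as $a\to0$. We show that an obstruction nevertheless appears at a finite step, and that it holds for all times and all input sizes. It is invisible on the two-step quotients, where the obstruction of \cite{DJ15} lives.

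Obstructions of even order are classical in small time (Sussmann \cite{Sussmann}, Stefani \cite{Stefani}). Agrachev \cite{Agrachev} describes the directions available to the universal system, in which the drift satisfies no relation, and Beauchard and Pozzoli \cite{BP} obtain small-time global controllability, under a rank condition and a technical assumption, when the quadratic brackets can be followed in both directions. Beauchard and Marbach \cite{BM} give a quartic obstruction valid in all times for a particular system built on a chain of integrators. In our problem the drift may rotate arbitrarily fast, and we have to show that this does not compensate all the obstructions in large time.

The converse can also be read as a uniqueness theorem for iterated integrals. By the theorems of Chen \cite{Chen} and of Hambly and Lyons \cite{HL}, a rectifiable path whose iterated integrals \textit{all} vanish is tree-like. We prove that, for a non conformal Kalman pair $(A,b)$, a fixed \textit{finite} number of them detects every nonconstant path with velocity $u(t)e^{-tA}b$, with no bound on its length or its duration. The proof borrows three known devices: the integration by parts of the Goh transformation, the development of a path in $SL_2(\R)$ with a large parameter (as in \cite{HL}), and the Blaschke product argument behind the theorems of Carlson and M\"untz.

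\vskip 0.2cm

Section \ref{Basic} contains the definitions. The main theorem is stated in Section \ref{Conformal}, where the controllability results are proved. The obstruction is stated in Section \ref{Obstruction}. It is established on bounded time intervals in Section \ref{Bounded}, and in arbitrary time in Section \ref{Global}.

\section{Basic definitions and known results}\label{Basic}

\subsection{Linear systems}

We refer to \cite{AT,Jouan11,DJ15} for the following facts. The flow $(\varphi_t)$ of $\X$ and the derivation $D=-\operatorname{ad}\X$ of the Lie algebra $\g$ are related by $\varphi_t(\exp Y)=\exp(e^{tD}Y)$. If $G$ is simply connected, every derivation comes from a linear field. The system satisfies the \textit{rank condition} when the space
$$
E=\operatorname{Span}\{D^kB_j;\ k\geq0,\ 1\leq j\leq m\}
$$
generates $\g$. Inputs are measurable and locally bounded. We write $\A$ for the set of points reachable from the identity $e$, and $\A^-$ for the set of points from which $e$ is reachable.

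The trajectory starting from $g$ is $\varphi_t(k_u(t)g)$, where
\begin{equation}\label{moving}
\dot k_u=\sum_j u_j(t)\,(e^{-tD}B_j)(k_u),\qquad k_u(0)=e.
\end{equation}
Hence $\A^-=G$ if every point of $G$ is of the form $k_u(T)$. If the same holds for the time-reversed system, whose derivation is $-D$, then $(\Sigma)$ is controllable.

\subsection{Nilpotent groups and free systems}

Let $G$ be nilpotent and $V=\g/[\g,\g]$. We denote by $A$ the endomorphism of $V$ induced by $D$ and by $b_j$ the class of $B_j$, and we call $(A,b_1,\dots,b_m)$ the \textit{abelianized system}. A subspace generates $\g$ if and only if it projects onto $V$. The rank condition is therefore Kalman's condition $\operatorname{Span}\{A^kb_j\}=V$.

Conversely, let $(A,b_1,\dots,b_m)$ be given on a finite dimensional real space $V$. Let $\f_s(V)$ be the free nilpotent Lie algebra of step $s$ over $V$ and $\F_s(V)$ the simply connected group of that algebra. The map $A$ extends to a unique derivation $D_A$ of $\f_s(V)$. The \textit{free system of step $s$} is the linear system on $\F_s(V)$ with derivation $D_A$ and controlled fields $b_j\in V$.

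\subsection{Iterated integrals and loops}\label{loops}

Let $(A,b)$ be a one-input Kalman pair. The components of $e^{-tA}b$ span the complex space $\E$ generated by the functions $t^ke^{-\lambda t}$, where $\lambda$ is an eigenvalue of $A$ and $k$ is less than its multiplicity.

\begin{definition}
A real, bounded, compactly supported function $u$ on $\R$ is a {\bf loop of order $s$} if
$$
\int_{t_1<\dots<t_k}\ \prod_{i=1}^k\epsilon_i(t_i)u(t_i)\,dt_i=0\qquad\mbox{for } 1\leq k\leq s \mbox{ and } \epsilon_1,\dots,\epsilon_k\in\E.
$$
\end{definition}

When $\F_s(V)$ is embedded in the truncated tensor algebra, the solution of (\ref{moving}) is the Chen series, whose coefficients are these iterated integrals (see \cite{Chen,Reutenauer}). \textit{An input on $[0,T]$ therefore steers the free system of step $s$ from $e$ to $e$ if and only if, extended by zero, it is a loop of order $s$.}

We shall use the shuffle formula: the product of two iterated integrals taken up to the same time is the sum of the iterated integrals associated to the shuffles of the two sequences of functions. Notice also that the existence of a nonzero loop of order $s$ is not affected if $A$ is replaced by $cA+c'I$, with $c>0$ and $c'\in\R$. It suffices to rescale the time and to multiply $u$ by a real exponential.

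\section{Conformal drifts}\label{Conformal}

\begin{definition}
An endomorphism $A$ of $V$ is {\bf conformal} if it is diagonalizable over $\C$ and all its eigenvalues have the same real part. Equivalently $A=aI+\Omega$, with $\Omega$ skew-symmetric for some scalar product.
\end{definition}

\begin{theorem}\label{main}
Let $A$ be an endomorphism of a finite dimensional real space $V\neq\{0\}$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $A$ is conformal.
\item[(ii)] Every linear system on a connected nilpotent Lie group that satisfies the rank condition, and whose derivation induces on $\g/[\g,\g]$ an endomorphism similar to $A$, is controllable.
\item[(iii)] Every linear system on a connected Lie group that satisfies the rank condition, and for which the restriction of $D$ to $E$ is similar to $A$, is controllable.
\end{enumerate}
\end{theorem}

In this section we show that (i) implies (iii) and (ii). A smooth map $\R^N\to G$ will be said to \textit{attain $g$ normally} if it takes the value $g$ at a point where it is a submersion. By the implicit function theorem, the maps that are $C^1$-close to it near that point also attain $g$ normally, and their images contain a fixed neighbourhood of $g$.

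\begin{proposition}\label{recurrence}
Let $G$ be connected. Assume that the rank condition holds and that $D|_E$ is conformal. For every $g\in G$ there exist $T>0$ and inputs $u_c$, linear in $c\in\R^N$, such that $c\mapsto k_{u_c}(T)$ attains $g$ normally. Moreover $(\Sigma)$ is controllable.
\end{proposition}

\demo Write $D|_E=aI+\Omega$. The vectors $e^{-t\Omega}B_j$, $t\in\R$, span $E$, hence generate $\g$. By the orbit theorem (see \cite{Jurdjevic}) some map
$$
c\longmapsto\exp(c_Ne^{-t_N\Omega}B_{j_N})\cdots\exp(c_1e^{-t_1\Omega}B_{j_1})
$$
attains $g$ normally. The group $(e^{t\Omega})$ is relatively compact, so each $e^{-t_i\Omega}$ is approximated by $e^{-t\Omega}$ with $t$ arbitrarily large. We can thus assume $0<t_1<\dots<t_N$.

Let $u_c$ have its component of index $j_i$ equal to $c_ie^{at_i}/\delta$ on $[t_i,t_i+\delta]$, and be zero otherwise. Take $T=t_N+1$. As $\delta\to0$ the map $c\mapsto k_{u_c}(T)$ converges to the map above in the $C^1$ sense on compact sets, which gives the first assertion. That assertion also applies to $-D$, whence the controllability.\fin

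The next theorem contains the implication (i)$\Rightarrow$(ii).

\begin{theorem}\label{stable}
Let $(A,b_1,\dots,b_m)$ satisfy Kalman's condition, with $A$ conformal, and let $s\geq1$. There is a neighbourhood $\mathcal U_s$ of $(A,b_1,\dots,b_m)$ such that every linear system on a connected nilpotent group of step at most $s$ whose abelianized system belongs to $\mathcal U_s$ is controllable.
\end{theorem}

\demo Apply Proposition \ref{recurrence}, with $g=e$, to the free system of step $s$. We get a neighbourhood $O$ of $e$ in $\F_s(V)$ and an open neighbourhood $\mathcal W$ of $(D_A,b_1,\dots,b_m)$ in the space of linear systems on $\F_s(V)$ such that, for each system of $\mathcal W$, the points $k_u(T)$ cover $O$.

Let $(\Sigma)$ be defined on a group $G$ of step at most $s$, and assume that its abelianized system $(A',b_j')$ satisfies $(D_{A'},b'_j)\in\mathcal W$. A linear section $V\to\g$ extends to a surjective morphism $\pi:\f_s(V)\to\g$. By freeness $D$ lifts to a derivation $\widehat D$ with $\pi\widehat D=D\pi$. We also lift $B_j$ to $\widehat B_j$.

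Let $\delta_\varepsilon$ be the automorphism equal to $\varepsilon I$ on $V$. As $\varepsilon\to0$,
$$
\delta_\varepsilon\widehat D\delta_\varepsilon^{-1}\longrightarrow D_{A'},\qquad \varepsilon^{-1}\delta_\varepsilon\widehat B_j\longrightarrow b_j'.
$$
For the system $(\widehat D,\widehat B_j)$ the points $k_u(T)$ therefore cover $\delta_\varepsilon^{-1}O$ for all small $\varepsilon>0$, hence the whole group $\F_s(V)$. By projection those of $(\Sigma)$ cover $G$. The same argument for $-A$ finishes the proof.\fin

\section{Obstruction to controllability}\label{Obstruction}

\subsection{Statement and consequences}

\begin{theorem}\label{noloop}
Let $(A,b)$ be a one-input Kalman pair such that $A$ is not conformal. There exists $s$ such that the only loop of order $s$ is $u=0$. In particular the free systems of step at least $s$, which satisfy the rank condition, verify $\A\cap\A^-=\{e\}$.
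\end{theorem}

\noindent\textit{End of the proof of Theorem \ref{main}.} Let $A$ be non conformal. There is an invariant decomposition $V=V_0\oplus V'$ in which $A|_{V_0}$ has a cyclic vector $b$ and the same minimal polynomial as $A$. Thus $A|_{V_0}$ is not conformal. Take as controlled vectors $b$ and a basis of $V'$. The free system on $\F_s(V)$ satisfies the rank condition, with $E=V$, and projects onto the one-input free system on $\F_s(V_0)$. By Theorem \ref{noloop} it is not controllable for large $s$, so that (ii) and (iii) both fail.\fin

\begin{corollary}\label{unbounded}
For every $s_0$ there is a one-input linear system on a nilpotent group with three generators that satisfies the rank condition and is not controllable, although all its quotients of step at most $s_0$ are controllable. With four generators one can in addition require that $A$ have no real eigenvalue.
\end{corollary}

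\demo Take a Kalman pair with eigenvalues $a,\pm i$, or $a\pm 2i,\pm i$, that depends continuously on $a\in\R$. It is conformal only for $a=0$. For small $a\neq0$, apply Theorem \ref{stable} with the step $s_0$, and Theorem \ref{noloop}.\fin

\subsection{The quadratic case}

The following lemma is a form of the quadratic obstruction of \cite{DJ14,DJ15}.

\begin{lemma}\label{quadratic}
If $A$ has a multiple eigenvalue, or two eigenvalues with the same imaginary part, then Theorem \ref{noloop} holds with $s=2$.
\end{lemma}

\demo We can assume that these eigenvalues are $\pm\alpha+i\beta$. Let $K(t)=e^{i\beta t}\sinh(\alpha t)/\alpha$, or $K(t)=te^{i\beta t}$ if $\alpha=0$, and let $\psi(t)=\int_{-\infty}^tK(t-\tau)u(\tau)d\tau$. Then $(\partial_t-i\beta)^2\psi-\alpha^2\psi=u$.

The kernel $K(t-\tau)$ belongs to $\E\otimes\E$. If $u$ is a loop of order $2$, then $\psi$ has compact support and
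$$
0=\int\psi u=\int\psi\bar u=-\int\left(|\dot\psi-i\beta\psi|^2+\alpha^2|\psi|^2\right).
$$
Hence $\psi=0$ and $u=0$.\fin

In the remaining cases $A$ has two eigenvalues with different real parts, and they are not both real. By Section \ref{loops} we can assume from now on that
$$
\Re\lambda_1=-1,\qquad\Re\lambda_2=1,\qquad \lambda_1\notin\R\ \mbox{ or }\ \lambda_2\notin\R.
$$

\noindent\textbf{Notations.} A \textit{word} is a sequence $w=(\mu_1,\dots,\mu_k)$ of letters taken in $\{\lambda_1,\bar\lambda_1,\lambda_2,\bar\lambda_2\}$. Its \textit{length} is $|w|=k\geq1$ and its \textit{weight} is $\mu_1+\dots+\mu_k$. We set
$$
I_w(u)=\int_{t_1<\dots<t_k}\ \prod_{i=1}^ke^{-\mu_it_i}u(t_i)\,dt_i.
$$

\section{Inputs on a bounded interval}\label{Bounded}

Fix $\Theta>0$ and put $J=[-\Theta-1,\Theta+1]$. In this section $v$ is a real bounded function supported in $[-\Theta,\Theta]$, $y(t)=\int_{-\infty}^tv$ is its primitive, and $\|\cdot\|_n$ is the norm of $L^n(J)$.

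\begin{proposition}\label{finite}
There exist an integer $L\geq4$ and a real-valued linear combination $\NN$ of integrals $I_w$, where the words $w$ have length $L$ and weight in $4\Z$, such that
$$
\|y\|_L^L\leq\NN(v)\qquad\mbox{for all } v \mbox{ supported in } [-\Theta,\Theta].
$$
\end{proposition}

Let $\lambda=\alpha+i\beta$ be a letter with $\beta>0$. Replacing $v$ by $e^{-\alpha t}v$ changes each norm $\|y\|_n$ into an equivalent one. In the two lemmas below we work with this new input, so that the $I_w(v)$ are the iterated integrals of the path
$$
\int_{-\infty}^t\Xi\,dy,\qquad \Xi(t)=(e^{-i\beta t},e^{-\mu t})\in\C^2,\qquad \Re\mu=\pm2.
$$
The real lines $\R\,\Xi(t)$ are pairwise distinct. The words keep their original letters and weights.

\begin{lemma}\label{needle}
There is a constant $R_0$ with the following property. For every even $n\geq4$ there is a real-valued linear combination $\NN_n$ of the $I_w$, with $w$ made of $n/2$ letters $\lambda$ and $n/2$ letters $\bar\lambda$, such that
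$$
\|y\|_n^n\leq\NN_n(v)+R_0^n\|y\|_1^n.
$$
\end{lemma}

\demo Let $\zeta(t)=\int_{-\infty}^te^{-i\beta\tau}v(\tau)d\tau$ and $e^{i\beta t}\zeta=p+ih$, with $p$ and $h$ real. Then $\dot p=v-\beta h$ and $\dot h=\beta p$. Write $n=2k+2$ and $P=h\int_0^p(r^2+h^2)^kdr$. We have
$$
\dot P=|\zeta|^{2k}h(v-\beta h)+\beta |p|\int_0^{|p|}\left[(r^2+h^2)^k+2kh^2(r^2+h^2)^{k-1}\right]dr.
$$
Since $|p|\geq r$ in the integral, the last term is at least
$$
\beta\Big(\frac{|\zeta|^n-h^n}{n}+h^2|\zeta|^{2k}-h^n\Big).
$$
We integrate on $J$ and use $P\leq|\zeta|^n$ at the endpoint. As $hv\,dt=\Im(\zeta\,d\bar\zeta)$, this gives
$$
\int_J|\zeta|^n\leq\frac n\beta\Big(|\zeta(+\infty)|^n-\int|\zeta|^{2k}\Im(\zeta\,d\bar\zeta)\Big)+(n+1)\int_Jh^n.
$$
By the shuffle formula the first term on the right is a combination of the required kind. An integration by parts shows that $|p+ih-y|\leq\beta\|y\|_1$ on $J$. Hence $|h|\leq\beta\|y\|_1$ and $|y|^n\leq2^n|\zeta|^n+(2\beta\|y\|_1)^n$. The lemma follows, with any $R_0$ such that $R_0^n\geq(n+2)|J|(2\beta)^n$ for all $n\geq 4$.\fin

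\begin{lemma}\label{compact}
There is no sequence $(v_\nu)$ of inputs supported in $[-\Theta,\Theta]$ such that $\|y_\nu\|_1\to1$ and $I_w(v_\nu)\to0$ for every word $w$.
\end{lemma}

\demo Assume that there is one.

\vskip 0.1cm
\noindent\textit{Step 1: reduction to bounded primitives.} By repeated integrations by parts, starting from the innermost integral, $I_w(v)$ is a linear combination of terms
\begin{equation}\label{goh}
y(\Theta+1)^{k_0}\int_{t_1<\dots<t_l,\ t_i\in J}\ \prod_{i=1}^l a_i(t_i)y(t_i)^{k_i}dt_i,\qquad k_0+\dots+k_l=|w|,
\end{equation}
with smooth functions $a_i$. Moreover $y(\Theta+1)=\int_\Theta^{\Theta+1}y$. As a function of $y$, $I_w$ is therefore uniformly continuous on the bounded subsets of $L^{|w|}(J)$.

By Lemma \ref{needle}, $\limsup\|y_\nu\|_n\leq R_0$ for every even $n\geq4$. With $R=2R_0$ we get
$$
\limsup_\nu\int_{J\cap\{|y_\nu|>R\}}|y_\nu|^k\leq R^k2^{-n}
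$$
for all large even $n$, so that this limit is zero for every $k$. We can thus truncate $y_\nu$ at $\pm R$, and assume $|y_\nu|\leq R$.

\vskip 0.1cm
\noindent\textit{Step 2: the primitives oscillate a bounded number of times.} On $\C=\R^2$ consider the real-linear equation
$$
\dot z=-\tfrac{\varepsilon}{2}\,v_\nu(t)e^{-i\beta t}\bar z,
$$
which we write $\dot z=\varepsilon v_\nu\mathsf B(t)z$ with a real matrix $\mathsf B(t)$. Its resolvent over $J$ is an entire function of $\varepsilon$. The substitution $z=e^{\varepsilon y_\nu\mathsf B}z'$ removes $v_\nu$ from the equation, so these entire functions are locally bounded, uniformly in $\nu$. Their Taylor coefficients of positive order are combinations of the $I_w(v_\nu)$. They consequently converge to the identity, locally uniformly in $\varepsilon$.

For real $\varepsilon$, start from $z=1$ and let $\theta$ be the continuous determination of $2\arg z$ that starts from $0$. Its final value is continuous in $\varepsilon$ and vanishes at $\varepsilon=0$, so it tends to $0$ locally uniformly in $\varepsilon$. For large $\nu$ we can then choose $\varepsilon=\varepsilon_\nu\to+\infty$ in such a way that this final value lies in $[-1,1]$. The function $\vartheta=\theta+\beta t$ satisfies
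$$
\dot\vartheta=\beta+\varepsilon v_\nu\sin\vartheta.
$$
It crosses the multiples of $\pi$ only upwards, and its increment on $J$ is at most $\beta|J|+1$. The zeros of $\sin\vartheta$ thus cut $J$ into a number of intervals that is bounded independently of $\nu$.

On each of these intervals put $f=y_\nu-\varepsilon^{-1}\log|\tan(\vartheta/2)|$. Then $\dot f=-\beta/(\varepsilon\sin\vartheta)$. Hence $f$ is monotone, and
$$
|\dot f|=\frac\beta\varepsilon\cosh\big(\varepsilon(y_\nu-f)\big).
$$
For $\delta>0$, the measure of the part of the interval where $|y_\nu-f|\geq\delta$ is at most
$$
\int_\R\frac{\varepsilon\,dr}{\beta\cosh\big(\varepsilon\max(\delta,|r|-R)\big)},
$$
which tends to $0$ as $\varepsilon\to+\infty$. After truncating $f$ at $\pm R$ we have functions $f_\nu$ of uniformly bounded variation on $J$ such that $y_\nu-f_\nu\to0$ in measure.

By Helly's theorem a subsequence of $(y_\nu)$ converges in every $L^k(J)$, $k<\infty$, to a function $y$ of bounded variation, which we take right-continuous. It vanishes on $[-\Theta-1,-\Theta)$, it is constant on $[\Theta,\Theta+1]$, and $\|y\|_1=1$.

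\vskip 0.1cm
\noindent\textit{Step 3: the limit path.} Complete the graph of $y$ by vertical segments at the jumps, and parametrize it by arc length: $\tau\mapsto(t(\tau),y(\tau))$. The Lipschitz path $\Gamma$ defined by $\Gamma(0)=0$ and $\Gamma'(\tau)=y'(\tau)\,\Xi(t(\tau))$ has positive length. The integrations by parts that lead to (\ref{goh}) are valid for $\Gamma$, so all its iterated integrals vanish. In particular every polynomial $1$-form has zero integral along $\Gamma$. By the Weierstrass theorem, the image by $\Gamma$ of the vector measure $\Gamma'(\tau)d\tau$ is zero.

For $\mathcal H^1$-almost every point of the image of a Lipschitz path, the derivative exists at all the preimages and spans the approximate tangent line of the image (see \cite[Section 3.2]{Federer}). The lines $\R\,\Xi(t)$ being distinct, all these preimages have the same value of $t$. They thus lie on one vertical segment, on which $\Gamma$ is injective. So almost every point of the image has a single preimage, and by the area formula the total variation of the image measure is the length of $\Gamma$. This is a contradiction.\fin

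\noindent\textit{Proof of Proposition \ref{finite}.} By Lemma \ref{compact} there is an integer $r$ such that $\|y\|_1=1$ implies $|I_w(v)|\geq1/r$ for some word of length at most $r$. Let $L=4\cdot r!$. By homogeneity
$$
\|y\|_1^L\leq r^L\sum_{|w|\leq r}|I_w(v)|^{L/|w|}.
$$
By the shuffle formula $|I_w|^4$ is a sum of integrals associated to words of length $4|w|$, whose weight is four times the real part of the weight of $w$. That real part is an integer. The right-hand side is thus a combination of words of length $L$ and weight in $4\Z$. The words of $\NN_L$ have weight $\pm L$, and Lemma \ref{needle} with $n=L$ finishes the proof.\fin

\section{Inputs of arbitrary duration}\label{Global}

Let $u$ be a loop of order at least $1$. For $j=1,2$ set
$$
\gamma_j(t)=\int_{-\infty}^te^{-\lambda_j\tau}u(\tau)d\tau,\qquad x_j=e^{\lambda_jt}\gamma_j.
$$
The curve $x=(x_1,x_2)$ in $\C^2=\R^4$ has compact support, and
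$$
\dot x=\Lambda x+u\bb,\qquad\Lambda=\operatorname{diag}(\lambda_1,\lambda_2),\qquad\bb=(1,1).
$$
Let $\Pi(x)=|x_1x_2|$ and $\xi(x)=\frac12\log|x_1/x_2|$. Since $|\gamma_1|=e^t|x_1|$ and $|\gamma_2|=e^{-t}|x_2|$,
$$
\Pi(x)=|\gamma_1\gamma_2|,\qquad t+\xi(x)=\tfrac12\log|\gamma_1/\gamma_2|.
$$

The second identity says that the position $\gamma$ gives the time up to a bounded error, as long as $|x_1|$ and $|x_2|$ are comparable. We shall multiply $u$ by a high power of $\Pi$, which makes the other times negligible, and then use this clock to cut the result into pieces of bounded duration. Proposition \ref{finite} bounds from below the total of $\NN$ over the pieces. On the other hand this total is close to a combination of iterated integrals of $u$, which vanishes if $u$ is a loop of high order.

\vskip 0.2cm
\noindent\textbf{Notations.} The parameters are $\eta\in(0,1]$ and two integers $L,M\geq2$. They will be chosen in this order. The letter $C$ stands for constants that may depend on $\lambda_1,\lambda_2,\eta,L$, but \textit{never on $M$ or $u$}. From now on $\|\cdot\|_q$ is the norm of $L^q(\R)$.

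For a bounded compactly supported function $v$ we set
$$
\langle v\rangle=\|(\partial_t+1)^{-1}v\|_L,\qquad (\partial_t+1)^{-1}v\,(t)=\int_{-\infty}^te^{\tau-t}v(\tau)d\tau.
$$
We also write $(\partial_t-1)^{-1}v\,(t)=-\int_t^{\infty}e^{t-\tau}v(\tau)d\tau$. By Young's inequality,
\begin{equation}\label{young}
\langle\dot P+Q\rangle\leq2\|P\|_L+\|Q\|_L,\qquad\|(\partial_t-1)^{-1}v\|_L\leq3\langle v\rangle.
\end{equation}
Finally, for a function $f$ of class $C^1$ on $\R^4$, we put
$$
\rho(x)=\Pi(x)^{2M}+(\eta|x|)^{4M},\qquad[f]=\sup_{x\neq0}\frac{|f(x)|+|x||\nabla f(x)|}{\rho(x)},\qquad\Y=\langle\rho(x)u\rangle.
$$
We have
\begin{equation}\label{mean}
\Pi^{2M-a}|x|^{2a}\leq\eta^{-2a}\rho\qquad\mbox{for }0\leq a\leq2M,
\end{equation}
and in particular $[\rho]\leq CM$.

\subsection{An estimate of iterated integrals}

\begin{lemma}\label{multi}
\begin{enumerate}
\item[(a)] $\langle f(x)u\rangle\leq CM[f]\,\Y$.
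\item[(b)] Let $a\in\C^L$ and $\nu_k=a_1+\dots+a_k$. If $\Re\nu_k\geq1$ for $k<L$ and $\nu_L=0$, then
$$
\Big|\int_{t_1<\dots<t_L}\ \prod_{i=1}^Le^{a_it_i}f_i(x(t_i))u(t_i)\,dt_i\Big|\leq CM^L(1+|a|)^L\,\Y^L\prod_{i=1}^L[f_i].
$$
\end{enumerate}
\end{lemma}

\demo We first show that, for every segment $S$ with endpoint $x$,
\begin{equation}\label{segment}
|x|\int_S\frac{\rho(x')}{|x'|}\,|dx'|\leq C\int_S\rho(x')\,|dx'|.
\end{equation}
This is clear for the part of $S$ where $|x'|\geq\eta|x|/2$. The other part has length at most $\eta|x|$. Since $\rho(x')\leq2|x'|^{4M}$, it contributes at most $4|x|(\eta|x|/2)^{4M}$ to the left-hand side. If it is not empty, $S$ contains a piece of length $|x|/2$ on which $\rho\geq(\eta|x|/2)^{4M}$. This proves (\ref{segment}).

Fix $\delta>0$, and put $\rho_\delta=\rho+\delta$ and $Y=(\partial_t+1)^{-1}(\rho_\delta(x)u)$. As $\|Y\|_L\to\Y$ when $\delta\to0$, it is enough to prove the estimates with $\|Y\|_L$ in place of $\Y$ and with constants independent of $\delta$. Define a locally Lipschitz function $\ell(t)$, of either sign, by
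$$
\int_{-\ell}^0\rho_\delta(x+r\bb)\,dr=Y,
$$
and let $x^-=x-\ell\bb$. The function $P_f=\int_{-\ell}^0f(x+r\bb)dr$ satisfies $|P_f|\leq[f]|Y|$ and
$$
\dot P_f=f(x)u+(\dot\ell-u)f(x^-)+\int_{-\ell}^0\nabla f(x+r\bb)\cdot\Lambda x\,dr.
$$
By (\ref{segment}) the last integral is at most $C[f]|Y|$ in modulus. The same identity for $\rho_\delta$, together with $\dot Y=\rho_\delta(x) u-Y$ and $\nabla\rho_\delta=\nabla\rho$, gives
\begin{equation}\label{base}
|\dot\ell-u|\,\rho_\delta(x^-)\leq CM|Y|.
\end{equation}
Hence $|\dot P_f-f(x)u|\leq CM[f]|Y|$, and (a) follows from (\ref{young}).

For (b) we can assume $[f_i]=1$. We use matrices indexed by $\{0,\dots,L\}$. Let $\mathsf F(x)$ have the entries $f_k(x)$ at the places $(k-1,k)$ and zeros elsewhere, and let $\mathsf N=\operatorname{diag}(0,\nu_1,\dots,\nu_L)$. Let the row vector $Z$ solve
$$
\dot Z=Z\,(u\mathsf F(x)-\mathsf N),\qquad Z=(1,0,\dots,0)\mbox{ near }-\infty.
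$$
The integral to be estimated is $Z_L(+\infty)$.

Let $\mathsf P(t)$ be the value at $r=0$ of the solution of $\partial_r\mathsf P=\mathsf P\,\mathsf F(x+r\bb)$ that equals the identity at $r=-\ell$. It is upper unitriangular. The entries $(j,k)$ of $\mathsf P$ and of $\mathsf P^{-1}$ are iterated integrals of $f_{j+1},\dots,f_k$ along the segment $[x^-,x]$, and are bounded by $|Y|^{k-j}$. Moreover
$$
\dot{\mathsf P}=u\,\mathsf P\mathsf F(x)+\mathsf R,
$$
where $\mathsf R$ is the sum of $(\dot\ell-u)\mathsf F(x^-)\mathsf P$ and of the iterated integrals in which one $f_i$ is replaced by $\nabla f_i\cdot\Lambda x$. It is strictly upper triangular, and $|\mathsf R_{jk}|\leq CM|Y|^{k-j}$ by (\ref{segment}) and (\ref{base}).

The vector $Z'=Z\mathsf P^{-1}$ satisfies $\dot Z'=-Z'(\mathsf P\mathsf N+\mathsf R)\mathsf P^{-1}$. Therefore $Z_0'=1$ and
$$
|\dot Z_k'+\nu_kZ_k'|\leq CM(1+|a|)\sum_{j<k}|Z_j'|\,|Y|^{k-j}.
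$$
By induction on $k$, the inequalities of Young and H\"older give
$$
\|Z_k'\|_{L/k}\leq C\big(M(1+|a|)\|Y\|_L\big)^k\quad\mbox{for } 1\leq k<L,
$$
and then $\|\dot Z_L'\|_1\leq C(M(1+|a|)\|Y\|_L)^L$. Finally $Z$ is bounded and $Y(t)\to0$ as $t\to+\infty$, so that $Z_L(+\infty)=Z'_L(+\infty)$.\fin

\subsection{The times at which the clock is accurate}

Let $\chi$ be a smooth function on $\R^4\setminus\{0\}$, homogeneous of degree $0$ and with values in $[0,1]$, such that
$$
\chi=1\ \mbox{ where }\ \Pi\geq\eta^2|x|^2/4,\qquad\chi=0\ \mbox{ where }\ \Pi\leq\eta^2|x|^2/8.
$$

\begin{lemma}\label{accurate}
If $\Y=0$ then $u=0$. Moreover one can choose $\eta$, depending only on $\lambda_1$ and $\lambda_2$, so that for every $L$ and every $M\geq M_0(\lambda_1,\lambda_2,L)$,
$$
\Y\leq2\,\langle\chi(x)\Pi(x)^{2M}u\rangle.
$$
\end{lemma}

\demo Let $p=4M+1$. We first bound $\||x|^p\|_L$ by means of three nonnegative functions of class $C^2$, homogeneous of degree $p$. We write $\partial_\bb$ for the derivative in the direction $\bb$, and $C_1$ for a large constant that depends only on $\lambda_1$ and $\lambda_2$.

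The function $W_0=\Pi^{2M}|x_1|$ satisfies $\dot W_0+W_0=u\,\partial_\bb W_0$ along $x(t)$, and $[\partial_\bb W_0]\leq CM^2$ by (\ref{mean}). Lemma \ref{multi}(a) gives $\|W_0\|_L\leq CM^3\Y$.

Let $q=x_1-x_2$. Then $\partial_\bb q=0$ and $\dot q=\lambda_1q+(\lambda_1-\lambda_2)x_2$. Put $c_0=1/(8|\lambda_1-\lambda_2|)$. Where $|x_2|\leq2c_0|x_1|$ we have $|q|\geq|x_1|/2$ and $\frac d{dt}|q|\leq-|q|/2$. Let $\kappa$ be smooth and nonincreasing, equal to $1$ on $[0,c_0]$ and to $0$ on $[2c_0,\infty)$, and let
$$
W_1=\kappa(|x_2/x_1|)\,|q|^p,\qquad W_2=\kappa(|x_1/x_2|)\,|q|^p.
$$
The ratio $|x_2/x_1|$ increases under the flow of $\Lambda$. Hence $\dot W_1+W_1\leq u\,\partial_\bb W_1$, and symmetrically $\dot W_2-W_2\geq u\,\partial_\bb W_2$. As $x$ has compact support,
$$
0\leq W_1\leq(\partial_t+1)^{-1}(u\,\partial_\bb W_1),\qquad0\leq W_2\leq(\partial_t-1)^{-1}(u\,\partial_\bb W_2).
$$
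For $j=1,2$ the function $\partial_\bb W_j$ is supported where the argument of $\kappa$ lies in $[c_0,2c_0]$. There $\Pi$ is comparable to $|x|^2$, with constants independent of $\eta$, so that $[\partial_\bb W_j]\leq C_1^M$. Thus $\|W_j\|_L\leq CMC_1^M\Y$. Since $|x|^p\leq C_1^M(W_0+W_1+W_2)$ everywhere, we obtain
\begin{equation}\label{apriori}
\big\||x|^p\big\|_L\leq CM^3C_1^{2M}\,\Y.
\end{equation}
In particular $\Y=0$ implies $x=0$, hence $u=0$.

Now let $f=\rho-\chi\Pi^{2M}$. It satisfies $|f|+|x||\nabla f|\leq CM(\eta|x|)^{4M}$. Write $x=x^\perp+r_0\bb$, with $r_0\in\R$ and $x^\perp$ orthogonal to $\bb$ in $\R^4$, and put $P(x)=\int_0^{r_0}f(x^\perp+r\bb)dr$. The points of the segment $[x^\perp,x]$ have norm at most $|x|$, so that
$$
|P|+|x||\nabla P|\leq CM\eta^{4M}|x|^p.
$$
Along $x(t)$ we have $fu=\dot P-\nabla P\cdot\Lambda x$. By (\ref{young}) and (\ref{apriori}),
$$
\langle f(x)u\rangle\leq CM^4(\eta^4C_1^2)^M\,\Y.
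$$
Choose $\eta$ with $\eta^4C_1^2\leq1/2$. For large $M$ the right-hand side is at most $\Y/2$, and the lemma follows.\fin

\subsection{An interpolation lemma}

\begin{lemma}\label{carlson}
Let $n\geq2L+2$. Let $H(z_1,\dots,z_{L-1})$ be holomorphic near the set where $L\leq\Re z_k\leq L+2n$ for all $k$, and satisfy on that set $|H(z)|\leq\prod_k|z_k|^{-1}3^{-\Re z_k}$. If $H$ vanishes on $\{L+1,\dots,L+n\}^{L-1}$, then
$$
|H(z)|\leq C(|z|/n)^{2L+2}\qquad\mbox{when }\Re z_k=2L+1\mbox{ for all }k,
$$
where $C$ depends only on $L$.
\end{lemma}

\demo Consider the Blaschke product
$$
\mathcal B(\zeta)=\prod_{l=1}^n\frac{l-(\zeta-L)}{l+(\zeta-L)}.
$$
We have $|\mathcal B|\leq1$ in the strip $L\leq\Re\zeta\leq L+2n$, with $|\mathcal B|=1$ on its left side and $|\mathcal B|\geq3^{-n}$ on its right side. For a function $h$ of the $k$-th variable let $\mathrm{ev}_kh=h(z_k)$ and
$$
\mathcal R_kh=\frac{\mathcal B(z_k)}{2\pi i}\oint\frac{h(\zeta)\,d\zeta}{\mathcal B(\zeta)(\zeta-z_k)},
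$$
the integral being taken on the boundary of the strip. If $|h(\zeta)|\leq|\zeta|^{-1}3^{-\Re\zeta}$, the Cauchy--Schwarz inequality gives $|\mathcal R_kh|\leq C|\mathcal B(z_k)|$.

By the residue theorem $(\mathrm{ev}_k-\mathcal R_k)h$ is a linear combination of $h(L+1),\dots,h(L+n)$. Hence $\prod_k(\mathrm{ev}_k-\mathcal R_k)H=0$, and by expanding this product we get $|H(z)|\leq C\max_k|\mathcal B(z_k)|$. With $j=L+1$ and $z_k=L+j+i\omega$ the Blaschke product telescopes:
$$
|\mathcal B(z_k)|=\frac{\prod_{l=1-j}^{j}|l+i\omega|}{\prod_{l=n-j+1}^{n+j}|l+i\omega|}\leq C(|z_k|/n)^{2j}.
$$
\fin

\subsection{Proof of Theorem \ref{noloop}}

Fix $\eta$ as in Lemma \ref{accurate}, and then $\Theta$ such that $|\xi|\leq\Theta-1$ on the support of $\chi$. Let $L$ and $\NN$ be given by Proposition \ref{finite} for this $\Theta$. Let $M=2L+4n$, where $n$ is a large integer, and let $u$ be a loop of order
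$$
s=L(4M+1).
$$
We are going to show that $\Y^L\leq CM^{-2}\Y^L$. Since $C$ depends neither on $M$ nor on $u$, a large enough $n$ will force $\Y=0$, hence $u=0$, for every such loop.

\vskip 0.1cm
\noindent\textit{Step 1: cutting the input.} Fix a real smooth function $\phi$ supported in $[-1,1]$, with integral $1$. Put $c(t)=t+\xi(x(t))$ and, for $\sigma\in\R$,
$$
v_\sigma(t)=\phi(c(t)-\sigma)\,(\chi\Pi^{2M})(x(t))\,u(t),
$$
with the value $0$ where $\Pi(x(t))=0$. This function is supported in $[\sigma-\Theta,\sigma+\Theta]$, and $\int v_\sigma\,d\sigma=\chi\Pi^{2M}u$.

Let $y_\sigma(t)=\int_{-\infty}^tv_\sigma$. Let $\psi$ be smooth, supported in $J$ and equal to $1$ on $[-\Theta,\Theta]$, and let $\psi_\sigma=\psi(\cdot-\sigma)$. Then $v_\sigma=\frac d{dt}(\psi_\sigma y_\sigma)-\dot\psi_\sigma y_\sigma$. We integrate in $\sigma$, and apply (\ref{young}) and H\"older's inequality in $\sigma$. With Lemma \ref{accurate} and Proposition \ref{finite} this gives
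$$
\Y^L\leq C\int_\R\Big(\int_{\sigma+J}|y_\sigma|^Ldt\Big)d\sigma\leq C\int_\R\NN\big(v_\sigma(\cdot+\sigma)\big)\,d\sigma.
$$
It remains to prove, for every word $w=(\mu_1,\dots,\mu_L)$ of weight $\varpi\in4\Z$, that
\begin{equation}\label{goal}
\mathcal I=\int_\R I_w\big(v_\sigma(\cdot+\sigma)\big)\,d\sigma\qquad\mbox{satisfies}\qquad|\mathcal I|\leq CM^{-2}\Y^L.
\end{equation}

\noindent\textit{Step 2: expansion of the kernel in exponentials.} Write $c_i=c(t_i)$. The integration in $\sigma$ produces the kernel
$$
\int_\R e^{\varpi\sigma}\prod_{i=1}^L\phi(c_i-\sigma)\,d\sigma=e^{\varpi c_L}K(c_2-c_1,\dots,c_L-c_{L-1}),
$$
where $K$ is smooth, compactly supported, and independent of $M$ and $u$. By Fourier inversion there is a Schwartz function $\widehat K$ such that
$$
K(\tau)=\int_{\R^{L-1}}\widehat K(\omega)\prod_{k=1}^{L-1}e^{-4z_k\tau_k}\,d\omega,\qquad z_k=z_k(\omega)=2L+1+i\omega_k.
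$$
For any $z\in\C^{L-1}$ set $z_0=0$, $z_L=\varpi/4\in\Z$ and $d_i=z_i-z_{i-1}$, so that
$$
e^{\varpi c_L}\prod_{k=1}^{L-1}e^{-4z_k(c_{k+1}-c_k)}=\prod_{i=1}^Le^{4d_ic_i}.
$$
Let $f_d=\Pi^{2M}e^{4d\xi}=|x_1|^{2M+2d}|x_2|^{2M-2d}$ and
$$
F(z)=\int_{t_1<\dots<t_L}\ \prod_{i=1}^Le^{(4d_i-\mu_i)t_i}f_{d_i}(x(t_i))\,u(t_i)\,dt_i.
$$
Let $F^\chi$ be the same integral with $\chi f_{d_i}$ in place of $f_{d_i}$. By Fubini's theorem
\begin{equation}\label{fourier}
\mathcal I=\int_{\R^{L-1}}\widehat K(\omega)\,F^\chi(z(\omega))\,d\omega.
\end{equation}

\noindent\textit{Step 3: bounds on $F$.} Assume $L\leq\Re z_k\leq L+2n=M/2$ for $1\leq k<L$. Then $|\Re d_i|\leq M/2+L/4\leq M-2$. So the $f_{d_i}$ are of class $C^1$, and $F$ is holomorphic near this set. The partial sums of the exponents $4d_i-\mu_i$ are $4z_k-(\mu_1+\dots+\mu_k)$. Their real parts are at least $1$ for $k<L$, and the last sum is zero, so that Lemma \ref{multi}(b) applies.

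As $|x_1/x_2|$ and $|x_2/x_1|$ are at most $|x|^2/\Pi$, we have
\begin{equation}\label{fd}
|f_d|+|x||\nabla f_d|\leq CM(1+|d|)\,\Pi^{2M-a}|x|^{2a},\qquad a=2|\Re d|+1.
\end{equation}
By (\ref{mean}), $[f_d]$ and $[\chi f_d]$ are at most $CM(1+|d|)\eta^{-4|\Re d|}$. Since $\sum_i|\Re d_i|\leq2\sum_{k<L}\Re z_k+L$, we obtain
\begin{equation}\label{growth}
|F(z)|\leq CM^{2L}\,\Y^L\prod_{k=1}^{L-1}|z_k|^{2L}\eta^{-8\Re z_k}.
\end{equation}
On the support of $1-\chi$ we have $\Pi\leq\eta^2|x|^2/4$. So (\ref{fd}) gives for $[(1-\chi)f_d]$ the same bound as for $[f_d]$, multiplied by $4^{a-2M}$. At the points $z(\omega)$ the numbers $a$ are bounded in terms of $L$, and by multilinearity
\begin{equation}\label{cutoff}
|F^\chi(z(\omega))-F(z(\omega))|\leq C\,4^{-2M}M^{2L}(1+|\omega|)^{2L}\,\Y^L.
\end{equation}

\noindent\textit{Step 4: the zeros of $F$.} If $z\in\{L+1,\dots,L+n\}^{L-1}$, the $d_i$ are integers and
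$$
e^{4d_it}f_{d_i}(x)=|\gamma_1|^{2(M+d_i)}|\gamma_2|^{2(M-d_i)}
$$
is a homogeneous polynomial of degree $4M$ in $\gamma_1,\bar\gamma_1,\gamma_2,\bar\gamma_2$. By the shuffle formula $F(z)$ is then a sum of iterated integrals of $u$ of length $L(4M+1)=s$. Hence $F(z)=0$.

By (\ref{growth}), Lemma \ref{carlson} applies to a multiple of $F(z)\prod_{k=1}^{L-1}(\eta^8/3)^{z_k}z_k^{-2L-1}$. As $n$ is comparable to $M$, it yields
$$
|F(z(\omega))|\leq CM^{2L}n^{-2L-2}(1+|\omega|)^{C}\,\Y^L\leq CM^{-2}(1+|\omega|)^C\,\Y^L.
$$
We insert this estimate and (\ref{cutoff}) in (\ref{fourier}). Since $\widehat K$ is a Schwartz function we get (\ref{goal}), and the only loop of order $s$ is $u=0$.

Finally, let $g\in\A\cap\A^-$ for a free system of step at least $s$. An input that steers $e$ to $g$ and then back to $e$ is a loop of order $s$. It vanishes, so $g=e$.\fin

\section{Conclusion}

For a one-input Kalman pair in dimension two, to be conformal is to have non real eigenvalues. The sufficient condition of \cite{DJ14} therefore holds on every nilpotent group with two generators, and not only on $\Hh^1$.

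In higher dimension the property that carries over to all nilpotent groups is conformality, and the absence of real eigenvalues is not enough. From dimension three on, the conformal matrices form a set of measure zero, so that almost every one-input pair has a free system that is not controllable. By Corollary \ref{unbounded} this cannot in general be detected on the quotients of any step fixed in advance.

Two questions are left open. Lemma \ref{compact} is proved by compactness, and we have no explicit bound for the step in Theorem \ref{noloop}. Also, Theorem \ref{main} quantifies over all the controlled fields. Theorems \ref{stable} and \ref{noloop} settle the case of a given pair $(A,b)$ with one input, but we do not know for which given data $(A,b_1,\dots,b_m)$, with $m\geq2$ and $A$ not conformal, all the free systems are controllable.

\end{document}
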